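# Sharp Exponential Growth of the Alternating Direction Residual for Variational Inequalities with Many Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu's alternating direction method replaces the projection residual $e(u,\beta)$ of a two-block variational inequality by a sequentially computed residual $r(u,\beta)$. We determine how large $\|r\|/\|e\|$ can be with $p$ blocks. Let the monotone mapping be the sum of a block-separable term and an $\ell$-Lipschitz coupling, and put $a=\beta\ell$. The worst ratio lies between $\sqrt{\lambda^{2p}-1}/a$ and $14\lambda^p/a$, where $\lambda>1$ is determined by the arithmetic-geometric mean through $\mathrm{AGM}(\lambda+1,\lambda-1)=a$. For skew-symmetric linear coupling the same holds with $\lambda=\coth(\pi/(2a))$ and with 60 in place of 14. Thus the worst-case growth is exponential for every fixed step size. We also allow the best order of the blocks to be chosen for each problem. For fixed $a>\sqrt2$, nonlinear coupling and unrestricted block dimensions, the worst ratio then lies between constant multiples of $p^{(a^2-2)/2}$ and $p^{(a^2-1)/2}$.

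**Keywords.** Variational inequalities; Alternating direction method; Residual function; Lower bound.

**AMS Subject Classification:** 90C33, 65K15, 15A60

## 1 Introduction

Let $\mathcal U=\mathcal U_1\times\cdots\times\mathcal U_p$, $p\ge2$, be a product of nonempty closed convex subsets of Euclidean spaces, and let $F$ be monotone on $\mathcal U$. We consider the problem of finding $u^*\in\mathcal U$ with
$$(u-u^*)^\top F(u^*)\ge0\qquad\forall u\in\mathcal U. \tag{1}$$
A linearly constrained variational inequality takes this form with two blocks:
$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad F(u)=\begin{pmatrix}f(x)-A^\top y\\Ax-b\end{pmatrix},\qquad \mathcal U=\mathcal X\times\mathcal Y. \tag{2}$$

Following the decomposition methods of [2, 3], Liu [1] solves (2) with a residual $r(u,\beta)$ whose second block uses the updated first block. It has the same zeros as the classical residual $e(u,\beta)$ of [4], and it supplies the stopping test and the search direction. Convergence rests on Theorem 3.1 and Lemma 3.3 of [1], which give
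$$\|u^{+}-u^*\|^2\le\|u-u^*\|^2-\delta\|r(u,\beta)\|^2 \tag{3}$$
for the next iterate $u^+$ and some $\delta>0$. The definition of $r$ makes sense for any number of blocks. We ask how far its equivalence with $e$, and inequality (3), extend.

Write $a$ for the product of $\beta$ and the Lipschitz constant of the coupling between blocks. The usual analysis of cyclic methods loses a factor $\sqrt p$ [5, 6]; see [7, 8] for recent work on these methods. Here that analysis gives $\|r-e\|\le a\sqrt p\,\|r\|$, which bounds $\|r\|/\|e\|$ only if $a<1/\sqrt p$. For linear mappings, the triangular truncation bound [9], used for iterative methods in [10, 11], extends this range to order $1/\ln p$. For fixed $a$, induction on the blocks gives the bound $(1+a)^{p-1}$. We know of no earlier matching upper and lower bounds in this regime.

We prove the following results.

1. For a fixed order, nonlinear problems with constraints have exactly the same worst ratio as linear equations with scalar blocks (Lemma 3.1).
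2. This ratio is $\lambda^p/a$ up to absolute constants whenever $\lambda^p\ge2$, with an explicit $\lambda=\lambda(a)>1$ (Theorem 3.1).
3. For $a>\sqrt2$, a nonlinear problem with high-dimensional blocks can have a polynomially large ratio in all $p!$ orders at once. A random order attains the exponent of this example to within $1/2$ (Theorem 3.2).
4. If the primal and dual coordinates of (2) are updated alternately at a fixed $\beta$, then $\delta$ in (3) must be exponentially small in the worst case, however $u^+$ is computed (Proposition 4.1).

One special case has a classical explanation. For skew-symmetric linear equations without constraints, an upper bound with our value of $\lambda$ can also be deduced from the theorem of Crouzeix and Delyon [12] on operators whose numerical range lies in a strip. Our proofs use the averaging formula for Toeplitz Schur multipliers [13], the sign pattern of square roots of M-matrices [14], and Kirszbraun's theorem [15]. The exchange argument for random orders is in the spirit of [16]; see [17] for random orders in symmetric linear systems.

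Section 2 fixes the notation. Section 3 proves the bounds, Section 4 applies them to (2), and Section 5 lists what remains open.

## 2 Preliminaries

Vector norms are Euclidean. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the spectral, Frobenius and trace norms. The projector onto block $i$ is $\Pi_i$, and $\mathcal T(M)$ is the strictly block lower triangular part of $M$. The projection onto a closed convex set $\mathcal K$ satisfies
$$\|P_{\mathcal K}[v]-P_{\mathcal K}[w]\|^2\le(P_{\mathcal K}[v]-P_{\mathcal K}[w])^\top(v-w). \tag{4}$$
Kirszbraun's theorem states that a Lipschitz mapping from a subset of one Euclidean space into another extends to the whole space with the same constant.

For $u\in\mathcal U$ and $\beta>0$, let $e=u-P_{\mathcal U}[u-\beta F(u)]$ and $r=u-\tilde u$, where
$$\tilde u_i=P_{\mathcal U_i}[u_i-\beta F_i(\tilde u_1,\dots,\tilde u_{i-1},u_i,\dots,u_p)],\qquad i=1,\dots,p.$$
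For (2), this is the residual of [1]. If the blocks are visited in the order $\sigma$, we write $r^\sigma$.

**Assumptions.**

- $F=D+G$ is monotone, where $D(u)=(D_1(u_1),\dots,D_p(u_p))$.
- The coupling $G$ is $\ell$-Lipschitz on $\mathcal U$, and $a:=\beta\ell>0$.

We call the coupling *bilinear* if $G$ is linear and skew-symmetric. This holds in (2) with $\ell=\|A\|$. Our upper bounds do not use monotonicity.

**Definition 2.1.** $\Gamma_p^1(a)$ is the supremum of $\|r\|/\|e\|$ over all such problems, all block dimensions and all $u\in\mathcal U$ with $e\ne0$. The supremum over bilinear couplings is $\Gamma_p^0(a)$. The supremum of $\min_\sigma\|r^\sigma\|/\|e\|$ over general couplings is $\Gamma_p^*(a)$.

Fix $u$ and define, for $z\in u-\mathcal U$,
$$H(z)=u-P_{\mathcal U}[u-\beta D(u)-\beta G(u-z)].$$
By (4), $H$ is $a$-Lipschitz. Moreover,
$$e=H(0),\qquad z^0=0,\qquad z^i=z^{i-1}+\Pi_iH(z^{i-1}),\qquad r=z^p. \tag{5}$$

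**Lemma 2.1.** Every $a$-Lipschitz mapping $H$ of the whole space into itself arises in this way from an unconstrained strongly monotone problem. If $H(z)=e+Mz$, then $r=(I-\mathcal T(M))^{-1}e$, and the coupling can be taken bilinear when $M^\top=-M$.

**Proof.** Take $u=0$, $\beta G(v)=H(-v)-H(0)$ and $\beta D(v)=H(0)+2av$. In the affine case, (5) reads $r=e+\mathcal T(M)r$. ∎

For $0<q<1$, put
$$\psi_q(\theta)=\sum_{d\ge1}q^d\mathrm e^{-\mathrm id\theta}=\frac q{\mathrm e^{\mathrm i\theta}-q}.$$
The growth rates are determined by the two functions
$$c_0(q)=\frac1{2\pi}\int_{-\pi}^{\pi}|\operatorname{Im}\psi_q|\,d\theta=\frac2\pi\operatorname{artanh}q,$$
$$c_1(q)=\frac1{2\pi}\int_{-\pi}^{\pi}|\psi_q|\,d\theta=\frac q{\mathrm{AGM}(1+q,1-q)}=\sum_{j\ge0}\binom{2j}j^2\frac{q^{2j+1}}{16^j}.$$
The last two expressions are the classical formulas for the complete elliptic integral [18]. Also $c_1(q)=\frac1\pi\ln\frac8{1-q}+o(1)$ as $q\to1$.

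By Wallis' product, $(2j+1)\binom{2j}j^216^{-j}$ decreases from $1$ to $2/\pi$. Hence
$$c_1-c_0\ \text{ is nonnegative and increasing},\qquad c_1(q)\le\operatorname{artanh}q. \tag{6}$$

For $\nu\in\{0,1\}$, let $\lambda_\nu>1$ be the unique solution of $a\,c_\nu(1/\lambda_\nu)=1$. Equivalently,
$$\lambda_0=\coth\frac\pi{2a},\qquad \mathrm{AGM}(\lambda_1+1,\lambda_1-1)=a.$$
As $a\to0$,
$$\lambda_0-1\sim2\mathrm e^{-\pi/a},\qquad\lambda_1-1\sim8\mathrm e^{-\pi/a}. \tag{7}$$

## 3 Main results

We first replace the nonlinear sweep by a linear one, with no loss in the Lipschitz constant.

**Lemma 3.1.** Let $\xi_i=\|r_i\|$ and $\epsilon_i=\|e_i\|$. There is $M\in\mathcal R^{p\times p}$ with $\|M\|\le a$ and $\epsilon=(I-\mathcal T(M))\xi$. Consequently,
$$\Gamma_p^1(a)=\max\{\|(I-\mathcal T(M))^{-1}\|:\ M\in\mathcal R^{p\times p},\ \|M\|\le a\}. \tag{8}$$

**Proof.** Put $n=p-1$ and $g_i=H(z^i)-H(0)$ for $0\le i\le n$. The increments in (5) are orthogonal, so
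$$\|g_i-g_j\|^2\le a^2(\xi_{j+1}^2+\dots+\xi_i^2),\qquad0\le j<i\le n. \tag{9}$$
For $1\le i\le n$, let $\eta_i=\|\Pi_{i+1}g_i\|=\|r_{i+1}-e_{i+1}\|$. Let $E$ be the $n\times n$ matrix with ones on and below the diagonal and zeros elsewhere. We claim that, for all $s\in\mathcal R^n$,
$$s^\top\eta\le a\|Z\|_*,\qquad Z:=\operatorname{diag}(s)\,E\operatorname{diag}(\xi_1,\dots,\xi_n). \tag{10}$$

Increasing the $\xi_j$ preserves (9), and changing signs in $s$ preserves $\|Z\|_*$. By continuity we may therefore assume that all $s_i$ and $\xi_j$ are positive.

Set $W=(ZZ^\top)^{-1}$. Since $E^{-1}$ is the first difference matrix, $W$ is tridiagonal with nonpositive off-diagonal entries, and
$$Ws=(s_1^{-1}\xi_1^{-2},0,\dots,0)^\top\ge0.$$
A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Thus, for $t>0$, the matrix
$$(W+tI)^{-1}W=I-t(W+tI)^{-1}$$
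has nonpositive off-diagonal entries and maps $s$ to a nonnegative vector. The same is then true of
$$W^{1/2}=\frac1\pi\int_0^\infty(W+tI)^{-1}W\,t^{-1/2}\,dt.$$

It follows that $Q=\operatorname{diag}(s)W^{1/2}\operatorname{diag}(s)$ has nonpositive off-diagonal entries and nonnegative row sums. Therefore
$$x^\top Qx=\sum_{0\le j<i\le n}w_{ij}(x_i-x_j)^2,\qquad x_0:=0,$$
with all $w_{ij}\ge0$. Apply this identity to the vectors $g_i$ and to the vectors $y_i=(\xi_1,\dots,\xi_i,0,\dots,0)^\top$. By (9),
$$\sum_{i,j}Q_{ij}g_i^\top g_j\le a^2\sum_{i,j}Q_{ij}y_i^\top y_j=a^2\operatorname{tr}(W^{1/2}ZZ^\top)=a^2\|Z\|_*.$$

Choose a unit vector $v_i$ in block $i+1$ with $v_i^\top g_i=\eta_i$. Let $V$ and $Y$ have rows $v_i^\top$ and $s_ig_i^\top$, respectively. Then $VV^\top=I$, and
$$s^\top\eta=\operatorname{tr}(YV^\top)\le\|W^{1/4}Y\|_F\,\|W^{-1/4}V\|_F\le a\|Z\|_*^{1/2}\,\|Z\|_*^{1/2}.$$
This proves (10).

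The right side of (10), as a function of $s$, is the support function of the compact convex set
$$\Big\{\Big(\sum_{j\le i}B_{ij}\xi_j\Big)_{i=1}^n:\ B\in\mathcal R^{n\times n},\ \|B\|\le a\Big\}.$$
So $\eta$ belongs to this set; let $B$ represent it. We have $\xi_1=\epsilon_1$ and $\xi_{i+1}-\epsilon_{i+1}=\theta_i\eta_i$ with $|\theta_i|\le1$. The required matrix is $M_{i+1,j}=\theta_iB_{ij}$, completed by a zero first row and last column. Together with Lemma 2.1, this gives (8). ∎

**Remark 3.1.** For $p=2$, (8) gives $\Gamma_2^1(a)=(a+\sqrt{a^2+4})/2$, which is attained by a skew-symmetric $M$. The step size condition of [1] implies $\beta\|A\|<2$, so in that paper $\|r\|\le(1+\sqrt2)\|e\|$.

For a strictly block lower triangular matrix $T$, let $T_q$ be the matrix with blocks $q^{i-j}T_{ij}$.

**Lemma 3.2.** Let $M$ be a block matrix with $\|M\|\le a$, let $T=\mathcal T(M)$, and let $0<q<1$. Then $\|T_q\|\le a\,c_1(q)$. If $M^\top=-M$, then also $\frac12\|T_q+T_q^\top\|\le a\,c_0(q)$.

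**Proof.** The matrix $M(\theta)$ with blocks $\mathrm e^{\mathrm i(j-l)\theta}M_{jl}$ is unitarily similar to $M$, and
$$T_q=\frac1{2\pi}\int_{-\pi}^\pi\psi_q(\theta)M(\theta)\,d\theta.$$
This gives the first bound. If $M^\top=-M$, then $M(\theta)^*=-M(\theta)$. Hence $\frac12(T_q+T_q^\top)$ is the same integral with $\mathrm i\operatorname{Im}\psi_q$ in place of $\psi_q$. ∎

The next lemma uses positivity at the critical weight $q=1/\lambda$, much as Carathéodory's lemma bounds the coefficients of a function with positive real part.

**Lemma 3.3.** Let $M$ have $p\ge1$ block rows and columns, with $\|M\|\le a$. Then
$$\|(I-\mathcal T(M))^{-1}\|\le13.6\,\lambda_1^p/a.$$
If $M^\top=-M$, then $\lambda_1$ can be replaced by $\lambda_0$.

**Proof.** Write $c$ and $\lambda$ for the relevant $c_\nu$ and $\lambda_\nu$. Put $k=1/\lambda$, $T=\mathcal T(M)$, $R=(I-T)^{-1}$ and $\Delta=\operatorname{diag}(k^{i-1}I)$. Define
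$$R_1=\Delta R\Delta^{-1}=(I-T_k)^{-1},\qquad R_2=\Delta^2R\Delta^{-2}=(I-T_{k^2})^{-1}.$$
By Lemma 3.2, $x^\top(I-T_q)x\ge(1-ac(q))\|x\|^2$. Since $ac(k)=1$, we obtain
$$S:=R_1+R_1^\top\succeq0,\qquad\|R_2\|\le\rho:=\frac1{1-ac(k^2)}.$$

The blocks of $R_2+R_2^\top$ are $k^{|i-j|}S_{ij}$, and
$$k^{|i-j|}=k^{i-1}k^{j-1}+(1-k^2)\sum_{l=2}^{\min(i,j)}k^{i-l}k^{j-l}.$$
So $R_2+R_2^\top-\Delta S\Delta$ is a sum of matrices $XSX$ with $X$ diagonal, and is positive semidefinite. Hence $\|S^{1/2}\Delta\|^2\le2\rho$. Reversing the indices in the same identity gives $\|S^{1/2}\Delta'\|^2\le2\rho$ for $\Delta'=\operatorname{diag}(k^{p-i}I)$.

Now
$$R=\Delta^{-1}S\Delta-R_2^\top=\lambda^{p-1}\Delta'S\Delta-R_2^\top,$$
so $\|R\|\le3\rho\lambda^{p-1}$. Finally, by (6),
$$\frac1\rho=a\big(c(k)-c(k^2)\big)\ge a\big(c_0(k)-c_0(k^2)\big)=\frac a\pi\ln\frac{(1+k)^2}{1+k^2}\ge\frac a\pi\ln(1+k)\ge\frac{ak\ln2}\pi.$$
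The assertion follows from $3\pi/\ln2<13.6$. ∎

**Theorem 3.1.** For every $a>0$ and $p\ge2$,
$$\frac{\sqrt{\lambda_1^{2p}-1}}a\le\Gamma_p^1(a)\le\frac{14\lambda_1^p}a,\qquad\quad\frac{\sqrt{\lambda_0^{2p}-1}}a\le\Gamma_p^0(a)\le\frac{60\lambda_0^p}a.$$

**Proof.** *Lower bounds.* Let $\lambda=\lambda_\nu$ and $k=1/\lambda$. Put $\varphi=\overline{\psi_k}/|\psi_k|$ if $\nu=1$, and $\varphi(\theta)=\mathrm i\operatorname{sgn}\sin\theta$ if $\nu=0$. Let
$$m_d=\frac a{2\pi}\int_{-\pi}^\pi\varphi(\theta)\mathrm e^{-\mathrm id\theta}\,d\theta,\qquad d\in\mathbb Z.$$
These numbers are real, because $\varphi(-\theta)=\overline{\varphi(\theta)}$. For $\nu=0$,
$$m_d=\frac{2a}{\pi d}\quad(d\text{ odd}),\qquad m_d=0\quad(d\text{ even}). \tag{11}$$
Since $|\varphi|=1$ almost everywhere, the matrix $(m_{i-j})_{i,j\in\mathbb Z}$ has norm $a$ on $\ell_2(\mathbb Z)$. By the choice of $\varphi$,
$$\sum_{d\ge1}m_dk^d=\frac a{2\pi}\int_{-\pi}^\pi\varphi\,\psi_k\,d\theta=a\,c_\nu(k)=1. \tag{12}$$

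Take $M=(m_{i-j})_{i,j=1}^p$, which is skew-symmetric for $\nu=0$. Let $r_i=\lambda^i$ and $e=(I-\mathcal T(M))r$. By (12),
$$e_i=\lambda^i-\sum_{1\le j<i}m_{i-j}\lambda^j=\sum_{j\le0}m_{i-j}\lambda^j.$$
Therefore $\|e\|^2\le a^2/(1-k^2)$, whereas $\|r\|^2=(\lambda^{2p}-1)/(1-k^2)$. Lemma 2.1 gives both lower bounds.

*Upper bounds.* For $\Gamma_p^1$, combine (8) with Lemma 3.3.

For bilinear coupling the projections need separate treatment, since Lemma 3.1 does not preserve skew-symmetry. Write $\beta G(u)=-Mu$, $T=\mathcal T(M)$, $\lambda=\lambda_0$ and $k=1/\lambda$. With $h=Tr$ and $w=u-\beta F(u)$,
$$d_i:=r_i-e_i=P_{\mathcal U_i}[w_i]-P_{\mathcal U_i}[w_i-h_i].$$
By (4), $\|d_i\|^2\le d_i^\top h_i$. Let $\Theta_i$ be the positive semidefinite square root of $d_id_i^\top/(d_i^\top h_i)$, with $\Theta_i=0$ if $d_i=0$. Then $\Theta=\operatorname{diag}(\Theta_i)$ satisfies $\|\Theta\|\le1$ and $r=e+\Theta^2Tr$. Solving for $\Theta Tr$ gives
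$$r=e+\Theta Rv,\qquad R=(I-\Theta T\Theta)^{-1},\qquad v=\Theta Te.$$

Let $J_j$ be the projector onto blocks $j,\dots,p$. Lemma 3.3, applied to the trailing principal submatrices of the skew-symmetric matrix $\Theta M\Theta$, gives
$$\|RJ_j\|\le13.6\,\lambda^{p-j+1}/a.$$
With $\Delta$ as in that lemma, put $v'=\Delta^{1/2}v=\Theta T_{\sqrt k}\Delta^{1/2}e$. Then $\|v'\|\le a\,c_1(\sqrt k)\|e\|$ by Lemma 3.2. Since $v_1=0$,
$$v=\lambda^{1/2}J_2v'+(1-\sqrt k)\sum_{j=3}^p\lambda^{(j-1)/2}J_jv'.$$
Summing the resulting geometric series, we get
$$\|Rv\|\le\frac{13.6\,\lambda^p}a(\sqrt k+k)\|v'\|\le\frac{13.6\,\lambda^p}a\cdot2a\sqrt k\,c_1(\sqrt k)\,\|e\|.$$
By (6), pairing consecutive terms,
$$\sqrt k\,c_1(\sqrt k)\le\sum_{j\ge0}\frac{k^{j+1}}{2j+1}\le\sum_{j\ge0}\Big(\frac1{4j+1}+\frac1{4j+3}\Big)k^{2j+1}\le\frac43\operatorname{artanh}k=\frac{2\pi}{3a}.$$
Thus $\|r\|\le(1+57\lambda^p/a)\|e\|$. Since $\lambda\ge2a/\pi$, this is at most $60\lambda^p\|e\|/a$. ∎

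The constants are absolute, so the theorem also applies when the step size decreases with $p$.

**Corollary 3.1.** Let $a=s\pi/\ln p$ with $s>0$ fixed, and let $p\to\infty$. If $s<1$, then $\Gamma_p^0(a)$ and $\Gamma_p^1(a)$ both tend to $1/(1-s)$. If $s>1$, then
$$\ln\Gamma_p^0(a)\sim2p^{1-1/s},\qquad\ln\Gamma_p^1(a)\sim8p^{1-1/s}.$$

**Proof.** The case $s>1$ follows from Theorem 3.1 and (7).

Taking $q=1-1/(p\ln p)$ in Lemma 3.2 recovers the known bound [9]
$$\|\mathcal T(M)\|\le q^{-p}c_1(q)\|M\|=(1+o(1))\frac{\ln p}\pi\|M\|. \tag{13}$$
For $s<1$, (8) then gives $\Gamma_p^0\le\Gamma_p^1\le1/(1-s)+o(1)$.

Conversely, use the matrix (11) with $r=(1,\dots,1)^\top$. Then
$$e_i=1-s+\frac s{\ln p}\Big(\ln\frac pi+O(1)\Big).$$
Since $\sum_{i\le p}\ln^2(p/i)=O(p)$, we obtain $\|e\|/\|r\|\to1-s$. ∎

**Remark 3.2.** The exponential loss occurs in one direction only. By Lemma 3.1 and (13), $\|e\|\le(1+O(a\ln p))\|r\|$. A stopping test based on $r$ therefore remains reliable up to a logarithm, but it can reject points whose projection residual is exponentially below the tolerance.

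The examples above are adapted to one order of the blocks. We now show that reordering reduces the growth to a power of $p$, and that for $a>\sqrt2$ some power of $p$ remains.

**Theorem 3.2.** Below, $C$ denotes positive constants that depend only on $a$.

(a) For $a>1$, there is a strongly monotone problem with blocks of dimension $2^p$ and a point with $e\ne0$ at which, for every order $\sigma$,
$$\|r^\sigma\|^2\ge\frac1C\,p^{a^2-2}\Big(\sum_{j=1}^pj^{1-a^2}\Big)\|e\|^2.$$

(b) For $a>0$, every problem satisfying the assumptions, every $u\in\mathcal U$ and a uniformly random order $\sigma$,
$$\mathbb E\|r^\sigma\|^2\le C\,p^{a^2-1}\Big(\sum_{j=1}^pj^{-a^2}\Big)\|e\|^2.$$

In particular, $\Gamma_p^*(a)$ is bounded in $p$ for $a<1$ and unbounded for $a\ge\sqrt2$. For $a>\sqrt2$,
$$C^{-1}p^{(a^2-2)/2}\le\Gamma_p^*(a)\le C\,p^{(a^2-1)/2}.$$

**Proof of (a).** In the construction, each updated block records which blocks were still unvisited. This allows a Lipschitz mapping to concentrate its value on the unvisited blocks.

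Put $\alpha=a^2-1$ and
$$w(j)=\int_0^1t^{j-1}(1-t)^{\alpha-1}\,dt,\qquad j\ge1.$$
This beta function is decreasing in $j$, has exact order $j^{-\alpha}$, and satisfies
$$(j-1)\big(w(j-1)-w(j)\big)=\alpha\,w(j),\qquad j\ge2. \tag{14}$$

Consider nonempty sets $S,S'\subseteq\{1,\dots,p\}$. If a random set $J$ contains each index independently with probability $t$, then $t^{|S\cup S'|}=\mathbb E[1_{S\subseteq J}1_{S'\subseteq J}]$. Hence the matrix with entries $w(|S\cup S'|)$ is positive semidefinite. So there are vectors $\phi_S\in\mathcal R^{2^p}$ with
$$\phi_S^\top\phi_{S'}=w(|S\cup S'|).$$

Let $\tau$ be a list, possibly empty, of fewer than $p$ distinct indices, and let $S$ be the set of unlisted indices. For a listed index $i$, let $S_i$ be the set of indices not listed before $i$, so that $S\cup\{i\}\subseteq S_i$. Define block vectors by
$$(z_\tau)_i=\begin{cases}\phi_{S_i},&i\notin S,\\0,&i\in S,\end{cases}\qquad\quad(h_\tau)_i=\begin{cases}0,&i\notin S,\\\phi_S,&i\in S.\end{cases}$$
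We claim that any two lists satisfy
$$\|h_\tau-h_{\tau'}\|\le a\|z_\tau-z_{\tau'}\|. \tag{15}$$

Use primes for the sets belonging to $\tau'$, and put $n=|S|$, $n'=|S'|$ and $N=|S\cup S'|$. Then $\|z_\tau\|^2=\sum_{n<j\le p}w(j)$. As $i$ runs through the indices outside $S\cup S'$, the number $|S\cup S_i'|$ takes each value $N+1,\dots,p$ once. Hence
$$z_\tau^\top z_{\tau'}=\sum_{i\notin S\cup S'}w(|S_i\cup S_i'|)\le\sum_{i\notin S\cup S'}w(|S\cup S_i'|)=\sum_{N<j\le p}w(j),$$
and therefore
$$\|z_\tau-z_{\tau'}\|^2\ge\sum_{n<j\le N}w(j)+\sum_{n'<j\le N}w(j). \tag{16}$$

On the other hand, $|S\cap S'|=n+n'-N$ gives
$$\|h_\tau-h_{\tau'}\|^2=\chi(n,N)+\chi(n',N),\qquad\chi(n,j):=n\,w(n)+(j-2n)\,w(j).$$
We have $\chi(n,n)=0$. For $j>n$, the inequality $2n+1-j\le j-1$ and (14) give
$$\chi(n,j)-\chi(n,j-1)=w(j)+(2n+1-j)\big(w(j-1)-w(j)\big)\le a^2w(j).$$
Summing over $j$, for $n$ and for $n'$, and using (16) proves (15).

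By Kirszbraun's theorem, there is an $a$-Lipschitz mapping $H$ with $H(z_\tau)=h_\tau$ for all $\tau$. Lemma 2.1 turns it into a strongly monotone problem. In any order $\sigma$, the sweep (5) passes through the points $z_\tau$ given by the proper initial segments of $\sigma$. Thus
$$\|r^\sigma\|^2=\sum_{j=1}^pw(j),\qquad\|e\|^2=p\,w(p),$$
and (a) follows.

**Proof of (b).** If $e=0$, then $r^\sigma=0$. Otherwise rescale $H$ so that $\|e\|=1$. Let $z^s$ be the sweep (5) in the order $\sigma$. For $0\le s<p$, put
$$\omega_s=\Big(\frac p{p-s}\Big)^{a^2},\qquad Y_s=\mathbb E\|z^s\|^2,\qquad B_s=\mathbb E\|\Pi_{\sigma(s+1)}H(z^s)\|^2.$$
The next block is uniform among $p-s$ choices, so
$$B_s\le\frac{\mathbb E\|H(z^s)\|^2}{p-s}\le\frac{(1+a\sqrt{Y_s})^2}{p-s}.$$

For $s\le p-2$, we have $Y_{s+1}=Y_s+B_s$ and $\omega_s(1+a^2/(p-s))\le\omega_{s+1}$. So $Y_s\le K\omega_s$ with $K\ge1$ implies
$$Y_{s+1}\le K\omega_{s+1}\Big(1+\frac{1+2a}{(p-s)\sqrt{\omega_s}}\Big).$$
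Since
$$\sum_{s<p}\frac1{(p-s)\sqrt{\omega_s}}=p^{-a^2/2}\sum_{j=1}^pj^{a^2/2-1}\le C,$$
we obtain
$$\mathbb E\|H(z^s)\|^2\le C\omega_s,\qquad0\le s<p. \tag{17}$$
In particular, $B_s\le C/p$ for $s<h:=\lceil p/2\rceil$.

Now let $s\ge h$ and $1\le l\le h$. Exchange the entries of $\sigma$ in positions $l$ and $s+1$, and denote the resulting order and sweep by $\hat\sigma$ and $\hat z^t$. Then
$$\mathbb E\|z^l-\hat z^l\|^2=2B_{l-1}\le C/p.$$
For $l<t\le s$, condition on $\sigma(1),\dots,\sigma(t-1)$ and $\sigma(s+1)$. This determines $z^{t-1}$ and $\hat z^{t-1}$. Both sweeps next visit the same block, on which both vanish, and this block is uniform among $p-t$ choices. Hence
$$\mathbb E\|z^t-\hat z^t\|^2\le\Big(1+\frac{a^2}{p-t}\Big)\mathbb E\|z^{t-1}-\hat z^{t-1}\|^2.$$
The product of these factors is at most $(1+a^2)\omega_s$, so $\mathbb E\|z^s-\hat z^s\|^2\le C\omega_s/p$.

Since $\sigma(s+1)=\hat\sigma(l)$ and $\hat\sigma$ is also uniform,
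$$B_s\le2\,\mathbb E\|\Pi_{\hat\sigma(l)}H(\hat z^s)\|^2+2a^2\,\mathbb E\|z^s-\hat z^s\|^2\le2\,\mathbb E\|\Pi_{\sigma(l)}H(z^s)\|^2+C\omega_s/p.$$
Averaging over $l=1,\dots,h$ and using (17) gives $B_s\le C\omega_s/p$. Finally, $\mathbb E\|r^\sigma\|^2=\sum_{s<p}B_s$, which proves (b). ∎

## 4 An Explicit Example

The bilinear example has exactly the structure (2). Let $p=2m$, $\mathcal X=\mathcal Y=\mathcal R^m$, $f=0$, $b=0$, and
$$A_{ij}=-\frac{\ell}{\pi\,(i-j+\frac12)},\qquad1\le i,j\le m.$$
Take scalar blocks in the order $x_1,y_1,\dots,x_m,y_m$. Then $\beta F(u)=-Mu$, where $M$ is given by (11). In particular, $\|A\|\le\ell$ and $u^*=0$ is a solution.

**Proposition 4.1.** Fix $a=\beta\ell>0$. There is $C=C(a)$ such that, for all large even $p$, this problem has a point $u$ with
$$\|u-u^*\|=1,\qquad\|r(u,\beta)\|\ge\lambda_0^p/C.$$
Hence (3) can hold at $u$, for any choice of $u^+$, only if $\delta\le C^2\lambda_0^{-2p}$.

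**Proof.** Let $T=\mathcal T(M)$. The matrix $R=(I-T)^{-1}$ is lower triangular Toeplitz. Its first column is $(\rho_0,\dots,\rho_{p-1})^\top$, where $\rho_0=1$ and the $\rho_j$ do not depend on $p$.

For $u=(-1,0,\dots,0)^\top$ we have $e=-Tu$. Thus
$$r=-(R-I)u=(0,\rho_1,\dots,\rho_{p-1})^\top.$$
Lemma 3.3 with $j+1$ blocks gives $|\rho_j|\le14\lambda_0^{j+1}/a$. So there is an integer $j_0=j_0(a)\ge1$ with
$$\sum_{j<p-j_0}|\rho_j|\le\frac{\lambda_0^p}{4a}.$$
The proof of Theorem 3.1 gives $\sum_{j<p}|\rho_j|\ge\|R\|\ge\lambda_0^p/(2a)$ for large $p$. Applying the Cauchy–Schwarz inequality to the last $j_0$ terms, we get $\|r\|\ge\lambda_0^p/(4a\sqrt{j_0})$. ∎

Table 1 lists rounded values of the formulas in Section 2 and Remark 3.1.

Table 1: The two-block ratio and the growth factors per block.

| $a$ | $\Gamma_2^1(a)$ | $\lambda_0$ | $\lambda_1$ |
|---|---|---|---|
| 0.5 | 1.281 | 1.004 | 1.014 |
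| 1 | 1.618 | 1.090 | 1.261 |
| 2 | 2.414 | 1.525 | 2.127 |

For instance, take $a=1$ and the above matrix with $m=250$. With the two blocks of [1], the ratio $\|r\|/\|e\|$ is below $1.62$. With alternating coordinates, the proof of Theorem 3.1 supplies a constant $f$ and a vector $b$ for which the ratio exceeds $10^{18}$ at $u=0$.

## 5 Conclusions

With $p$ blocks in a fixed order and a fixed step size, Liu's residual can exceed the projection residual by a factor exponential in $p$. We have found the exact base for Lipschitz coupling and for bilinear coupling. Reordering reduces the factor to at most a power of $p$, but for nonlinear coupling with $a\ge\sqrt2$ it cannot keep the factor bounded.

Two questions remain open. If the whole monotone mapping $F$ is required to be $\ell$-Lipschitz, our results only place the base between $\lambda_0$ and $\lambda_1$. For the best order, we have not determined the exact exponent, or whether $\Gamma_p^*(a)$ is bounded for $1\le a<\sqrt2$.
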